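# Learning by subdirect decomposition beyond semilattices: A sample complexity dichotomy and its limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning learns by selecting atoms, the subdirectly irreducible components of the freest model of the data. It was developed for semilattices, and its authors hypothesized that the decomposition, rather than the choice of algebra, is what makes it learn. We study how many examples are needed, in the distribution-free setting, when semilattices are replaced by the variety generated by a finite algebra. Suppose the algebra has idempotent terms obeying identities that semilattices cannot satisfy, as groups, rings and lattices do. Then there are only two behaviors. If the variety is congruence modular and an explicit invariant $k$ is finite, an atom over $n$ constants is learned from $\Theta(n^k)$ examples, at fixed small error and failure probability. Otherwise, every method needs exponentially many examples to learn a single atom. Which case holds is decidable. A similar dichotomy holds for finite monoids. The assumption on identities cannot be dropped: among finite semilattices with additional operations, intermediate rates such as $n^{\Theta(\log n)}$ occur, and it is undecidable whether polynomially many examples suffice.

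## Introduction

Algebraic Machine Learning (AML) writes a task as axioms in a semilattice, decomposes the freest model of the axioms into atoms, and keeps a small subset of them [1, 2]. The method is competitive on small and medium datasets [3]. Martin-Maroto, Abderrahaman, Méndez and de Polavieja close [1] with the hypothesis that it depends mainly on subdirect decomposition and should carry over to other algebras. Every algebra has such a decomposition, so the hypothesis would give a very general principle of learning.

The known explanations of generalization do not carry over. They use that an atom of a semilattice is a set of constants, so there are few atoms and each can grow only a few times [1, 2]. In other algebras an atom can be an enormous object. Here we determine when atoms generalize, for monoids and for a class that includes all finite groups, rings and lattices. We also show why no effective answer can cover all finite algebras.

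The closest earlier work concerns residual smallness, which asks whether the subdirectly irreducible algebras of a variety have bounded size. Freese and McKenzie settled this for finitely generated congruence modular varieties [4], and their bounded case is our case $k=1$. Hobby and McKenzie showed that a residually small, locally finite variety omitting types 1 and 5 is modular [5]. McKenzie showed that the existence of a finite bound is undecidable in general [6]. We build on constructions from all three works. Learning requires more, since we must control how the irreducibles grow with the number of generators when they are unbounded.

Other known classifications measure different objects, such as the size of the free algebra [7, 8] or the subalgebras of powers [9]. The finiteness of our invariant appears in work of Mayr and Szendrei as a sufficient condition for tractable subpower membership in algebras with a cube term [10]. To our knowledge, its role in generalization is new.

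## Results

### Atoms in an arbitrary algebra

Fix a finite algebra $A$ with at least two elements and finitely many operations. Let $F_n$ be the free algebra over $n$ constants in the variety generated by $A$. A *duple* is a pair of elements of $F_n$, read as an equation. A *model* is a congruence of $F_n$, and the *freest model* of a set of positive duples is the congruence they generate. An *atom* is a congruence with a subdirectly irreducible quotient. It *discriminates* the duples it does not contain. A set of atoms atomizes the model given by their intersection.

For the two-element semilattice this is the setting of [1]. The duple $s\le t$ is the equation $s\odot t=t$, and the atoms are the nonempty proper subsets of the constants.

Let $N(n)$ be the number of atoms and $d(n)$ their Vapnik–Chervonenkis dimension. These two numbers control generalization (**Supplementary Section 1, Theorem 1**). With probability $1-\delta$, every set of at most $Z$ atoms that fits

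$$\frac{Z\ln N(n)+\ln(1/\delta)}{\varepsilon}\tag{1}$$

training examples has error at most $\varepsilon$. Conversely, every learning method needs $\Omega(d(n)/\varepsilon)$ examples, even if the hidden rule is a single atom.

### Algebras separated from semilattices

We say that $A$ is *separated from semilattices* if some idempotent terms of $A$ satisfy finitely many identities that no terms of the two-element semilattice satisfy. Every algebra with group, quasigroup or lattice operations has this property.

Let $k(A)$ be the largest supernilpotence class of the centralizer of the monolith, taken over the subdirectly irreducible quotients of subalgebras of $A$. We set $k(A)=1$ if this is smaller than 1, and $k(A)=\infty$ if some centralizer is not supernilpotent. **Definition 3** gives an elementary description. For groups, the supernilpotence class is the usual nilpotency class.

Our main result is that, for $A$ separated from semilattices,

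$$\begin{cases} d(n)=\Theta(n^{k})\ \text{ and }\ \log N(n)=\Theta(n^{k}) & \text{if the variety is congruence modular and } k=k(A)<\infty,\\ d(n)=2^{\Omega(n)} & \text{otherwise}\end{cases}\tag{2}$$

(**Supplementary Section 3, Theorem 7**). In the first case, selecting any single atom consistent with the data is optimal up to a constant factor. In the second case, no selection procedure can help.

| Algebra | Examples needed for one atom |
|---|---|
| Semilattices, lattices, modules, the groups $S_3$ and $A_5$ | $\Theta(n)$ |
| The groups $S_4$ and $Q_8$ | $\Theta(n^2)$ |
| Dihedral group of order $2^{k+1}$, $k\ge2$ | $\Theta(n^k)$ |
| The group $SL(2,3)$ | $2^{\Omega(n)}$ |
| The monoid $\{1,a,0\}$ with $a^2=0$ | $2^{\Omega(n)}$ |
| The monoid $\{1,a,b\}$ with $xy=x$ on $\{a,b\}$ | $2^{\Omega(n)}$ |

**Table 1. Sample complexity for some nontrivial finite algebras.** The groups $S_4$ and $SL(2,3)$ have the same order and the same composition factors, yet they fall on opposite sides.

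### Monoids

Monoids keep the associative operation of AML without requiring commutativity or idempotence. If a finite monoid is a semilattice of groups, it behaves like the product of its maximal subgroups, with a linear rate when these are trivial. Every other finite monoid needs exponentially many examples (**Supplementary Section 4, Theorem 8**). Among finite monoids without nontrivial subgroups, semilattices are therefore the only ones whose atoms are learnable from polynomially many examples.

### Semilattices with additional operations

Adding operations to a semilattice can destroy the dichotomy. Let $g$ be nondecreasing, subadditive and computable in logarithmic space, with $g(0)=0$ and $g(1)=1$. We construct a finite semilattice with additional operations for which both $d(n)$ and $\log N(n)$ are

$$\left(\frac{2n}{g(n)}\right)^{\Theta(g(n))}\tag{3}$$

(**Supplementary Section 5, Theorem 11**). This includes the rates $n^{\Theta(\log n)}$ and $2^{\Theta(\sqrt n\log n)}$. It also shows that no algorithm can tell the polynomial case from the exponential one.

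The two results give an exact boundary (**Supplementary Section 5, Theorem 12**). Impose any finite system of identities on idempotent terms. If semilattices cannot satisfy it, the dichotomy holds and is decidable for the finite algebras that do. If semilattices can satisfy it, the dichotomy fails and polynomial learnability is undecidable.

## Discussion

As a statement about generalization, the hypothesis of [1] is partly right. Subdirect decomposition learns well far beyond semilattices, including in varieties such as that of $S_4$, where the free algebras are doubly exponential and the atoms have unbounded size. The decomposition alone is not enough, however, since it fails in a three-element commutative monoid. For algebras separated from semilattices, **Equation 2** identifies exactly what else is required.

Our results concern the number of noiseless examples under arbitrary distributions, with no bound on the length of terms. They do not address running time. They also leave open the possibility that an algebra on the exponential side performs well on particular distributions or restricted rules.

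## Methods

**Computing the exponent.** Congruence modularity is tested by searching for Day terms in $F_4$ [13]. There are finitely many subdirectly irreducible quotients $S$ of subalgebras of $A$, and the supernilpotence of each centralizer is decidable by (M3) below. The existence of an $r$-fork (**Definition 3**) is a finite computation in $S^{2^r}$. A finite class is therefore found by trying $r=1,2,\dots$

**The examples.** In lattices the centralizer of a monolith is trivial. In modules, and in the sections of $S_3$ and $A_5$, it is abelian. Among the sections of $S_4$, the only nonabelian centralizer is the dihedral group of order 8. The groups $Q_8$, $SL(2,3)$ and the dihedral 2-groups in **Table 1** have a central monolith, and $SL(2,3)$ is not nilpotent.

---

The Supplementary Information has five sections. **Section 1** contains definitions and quoted results. **Sections 2 and 3** prove the dichotomy, **Section 4** treats monoids, and **Section 5** treats semilattices with additional operations. Implied constants depend only on the algebra.

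## 1 Atoms in a variety

### 1.1 Definitions

Write $V=HSP(A)$, let $C$ be the set of $n$ constants, and let $[m]=\{1,\dots,m\}$. We regard $F_n$ as the algebra of $n$-ary term functions of $A$. A *polynomial* is a term in which some variables have been replaced by elements. We abbreviate subdirectly irreducible as SI.

**Definition 1.** An **atom** is a congruence $\theta$ of $F_n$ with exactly one upper cover $\theta^*$. A set of duples is **shattered** if each of its subsets is its intersection with some atom. The largest size of a shattered set is $d(n)$. Both $d$ and $N$ are nondecreasing, and $d(n)\le\log_2N(n)$.

**Definition 2.** Let $\alpha\prec\beta$ be a covering pair of congruences, also called a prime quotient. Its **centralizer** is the largest congruence $\nu$ such that

$$p(a,\mathbf u)\mathrel\alpha p(a,\mathbf u')\ \Longrightarrow\ p(b,\mathbf u)\mathrel\alpha p(b,\mathbf u')$$

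for all polynomials $p$, all $a\mathrel\beta b$ and all $\nu$-related tuples $\mathbf u,\mathbf u'$. The quotient is **abelian** if $\beta\le\nu$. For an SI algebra $S$, the **monolith** $\mu$ is the least nonzero congruence, and $\nu_S$ is the centralizer of $0\prec\mu$.

**Definition 3.** An **$r$-fork** in a congruence $\nu$, for $r\ge1$, consists of polynomials $f,f'$ in tuples of variables $\mathbf x_1,\dots,\mathbf x_r$, together with $\nu$-related tuples $\mathbf a_i,\mathbf b_i$. We require that $f$ and $f'$ differ at $(\mathbf b_1,\dots,\mathbf b_r)$ and agree at the other $2^r-1$ choices $\mathbf x_i\in\{\mathbf a_i,\mathbf b_i\}$. Fixing $\mathbf x_r=\mathbf b_r$ turns an $r$-fork into an $(r-1)$-fork. We let $k(A)$ be the supremum of 1 and of all $r$ such that $\nu_S$ has an $r$-fork for some SI algebra $S\in HS(A)$.

### 1.2 Review of basic results

For modular lattices and congruence modular varieties we use the following facts.

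**(M1)** If $\alpha=\beta\wedge\alpha'$ and $\beta'=\beta\vee\alpha'$, the intervals $[\alpha,\beta]$ and $[\alpha',\beta']$ are called *perspective*, and $x\mapsto x\vee\alpha'$ is an isomorphism between them. Perspective prime quotients have the same centralizer, and centralizers correspond under factoring [13]. By the Jordan–Hölder theorem, all maximal chains in the congruence lattice of a finite algebra therefore have the same multiset of centralizers.

**(M2)** A finite modular lattice has equally many meet-irreducible and join-irreducible elements [14].

**(M3)** For $r\ge2$, a congruence $\nu$ has an $r$-fork exactly when the $r$-ary commutator $[\nu,\dots,\nu]$ is nonzero [12, Section 6]. So the largest such $r$ is the supernilpotence class. Supernilpotence of a congruence of a finite algebra is decidable when the variety omits type 1 [10, Theorem 4.2].

From tame congruence theory we use four facts. Numbers in parentheses refer to [5].

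**(T1)** The algebra $A$ is separated from semilattices exactly when $V$ omits types 1 and 5 (9.8). Such a variety is congruence modular exactly when all minimal sets of prime quotients of its finite members have empty tails (8.5).

**(T2)** Let $0\prec\tau$ have type 2, 3 or 4 in a finite algebra $D$, and let $U$ be a minimal set. Then $U=e(D)$ for a unary polynomial with $e\circ e=e$ (2.8). The *body* of $U$ is the union of the $\tau|_U$-classes with more than one element, and the *tail* is the rest of $U$. For each $b$ in the body there is a polynomial $q$ preserving $U$ with

$$q(x,x,x)=q(b,b,x)=q(x,b,b)=x\qquad(x\in U).$$

In type 2 this is the pseudo-Maltsev operation (4.20). In types 3 and 4 it is $p(x,p(y,z))$, where $p$ is the pseudo-meet or pseudo-join with neutral element $b$ (4.15, 4.17).

**(T3)** In the same setting, let $p$ be a binary polynomial preserving $U$, with $p(t,t)$ in the body for some $t$ in the tail. Then $p(b,b)=p(b',b)$ for all $\tau$-related $b,b'$ in the body. This is a case of a lemma of Kearnes and Kiss [11, Lemma 2.2].

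**(T4)** For a prime quotient $\beta_*\prec\beta$, any two $\beta$-related elements are joined by a chain whose links are $\beta_*$-related or lie in a trace (2.10). A unary polynomial maps a trace into a $\beta_*$-class or onto a trace (5.2). If the quotient is nonabelian and not of type 5, each trace has two elements, and polynomials induce both lattice operations on it (4.17, 5.7).

### 1.3 General bounds

**Theorem 1.** *Let duples be drawn independently from a distribution and labeled positive or negative by a fixed rule.*

*i) With the number of examples in Equation 1, with probability at least $1-\delta$, every nonempty set of at most $Z$ atoms that satisfies the examples has error at most $\varepsilon$.*

*ii) Let $\varepsilon\le1/8$ and $\delta\le1/100$. A method that achieves error $\varepsilon$ with probability $1-\delta$, for every distribution and every rule given by one atom, needs at least $(d(n)-1)/(32\varepsilon)$ examples.*

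*Proof.* (i) is the usual union bound [15]. There are at most $N(n)^Z$ sets, and a set with error above $\varepsilon$ survives $m$ examples with probability at most $e^{-\varepsilon m}$. (ii) is the lower bound of [16], applied to the class of atoms. ∎

If the rule is atomized by at most $Z$ atoms, a set as in (i) exists. Its members contain the positive examples, so they are atoms of their freest model.

**Theorem 2.** *i) For every $A$ we have $d(n)\ge n-|A|$.*

*ii) Let $r_v$, for $v\in I$, be duples of $F_n$. Suppose that for every nonempty $J\subseteq I$ there are a homomorphic image $B_J$ of $F_n$, a congruence $\psi$ of $B_J$ and a pair $r\notin\psi$ such that, in $B_J$,*

$$r_v\in\psi\ \text{ for } v\notin J,\qquad r\in\psi\vee\mathrm{Cg}(r_v)\ \text{ for } v\in J.$$

*Then $d(n)\ge|I|-1$.*

*Proof.* (i) Let $S$ be an SI quotient of $A$ and $a\ne b$ in $S$. Map $|S|$ constants onto $S$, with $c_a\mapsto a$, and send every other constant $c$ to $a$ or $b$ at will. The kernels are atoms that shatter the duples $(c,c_a)$.

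(ii) A congruence maximal among those that contain $\psi$ and omit $r$ has a unique upper cover. Its preimage in $F_n$ is an atom that discriminates $r_v$ exactly when $v\in J$. Fix $v_0\in I$. The sets $J$ containing $v_0$ shatter the remaining duples. ∎

## 2 Congruence modular varieties

Throughout this section $V$ is congruence modular. The first theorem extends the gluing construction of [4] to forks of any order.

**Theorem 3.** *Let $S\in V$ be finite and SI, and suppose $\nu_S$ has an $r$-fork. Let $m\ge1$ and $n=|S|+rm|S|^2$. Then:*

*i) $d(n)\ge m^r-1$;*

*ii) a maximal chain of congruences of $F_n$ has at least $m^r$ prime quotients with a common centralizer.*

*Proof.* Write $\nu=\nu_S$. It is nonzero, so $\mu\le\nu$. Let $I=[m]^r$. For $i\in[r]$, $j\in[m]$ and $(a,b)\in\nu$, define $y_{i,j,a,b}\in S^I$ to be $b$ at the coordinates $w$ with $w_i=j$ and $a$ elsewhere. Let $B_I$ be generated by these elements and the diagonal. It is a homomorphic image of $F_n$, and the coordinates of each of its elements are all $\nu$-related.

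For $v\in I$, apply the two polynomials of the fork to the generators $y_{i,v_i,a,b}$, where $(a,b)$ runs over the corresponding entries of $\mathbf a_i,\mathbf b_i$. At coordinate $w$, the $i$-th tuple is $\mathbf b_i$ if $w_i=v_i$ and $\mathbf a_i$ otherwise. This gives a duple $r_v$ whose sides differ exactly at coordinate $v$.

Let $B_J$ be the projection onto a nonempty $J\subseteq I$. For $w\in J$, let $\eta_w$ be the kernel of coordinate $w$, and let $\eta_w^*$ be the preimage of $\mu$. The congruence $\mathrm{Cg}(r_w)$ is nonzero and lies below every $\eta_u$ with $u\neq w$, so it meets $\eta_w$ in $0$. By (M1), $\mu_w=\mathrm{Cg}(r_w)\wedge\eta_w^*$ is a minimal congruence, and $[0,\mu_w]$ is perspective to $[\eta_w,\eta_w^*]$. All the other $\mu_u$ lie below $\eta_w$. Hence the $\mu_w$ are independent, and their join $M$ has height $|J|$.

(ii) Take $J=I$ and add the $\mu_w$ one at a time. Each step is perspective to $[0,\mu_w]$, so its centralizer is the preimage of $\nu$ under coordinate $w$. This preimage does not depend on $w$. Lift the chain to $F_n$ and extend it to a maximal chain.

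(i) Fix $v\in J$. We claim that for every other $w\in J$ there is a minimal congruence $\Delta_w\le\mu_v\vee\mu_w$ different from $\mu_v$ and $\mu_w$.

Put $\kappa=\eta_v\wedge\eta_w$. Since $v$ and $w$ differ at some index, the generators show that $B_J/\kappa$ is the algebra $S(\nu)\le S^2$ of all $\nu$-related pairs. The interval $[\kappa,\eta_v^*\wedge\eta_w^*]$ has length at most 2. It contains $\kappa\vee\mu_v\vee\mu_w$, and $(\mu_v\vee\mu_w)\wedge\kappa=0$. Hence joining with $\kappa$ is an isomorphism from $[0,\mu_v\vee\mu_w]$ onto this interval.

Let $\Delta$ be the congruence of $S(\nu)$ generated by the pairs $((a,a),(b,b))$ with $a\mathrel\mu b$. Its preimage lies in the interval. It is below neither $\eta_v$ nor $\eta_w$, so it differs from $\kappa$, $\kappa\vee\mu_v$ and $\kappa\vee\mu_w$. By Definition 2, the diagonal of $S(\nu)$ is a union of $\Delta$-classes. The top of the interval relates $(a,a)$ to $(a,b)$ whenever $a\mathrel\mu b$, so it is not $\Delta$ either. This proves the claim.

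Let $\psi=\bigvee_{w\ne v}\Delta_w$. It has height at most $|J|-1$, so $\psi<M$. Any two of $\mu_v,\mu_w,\Delta_w$ have the same join, so $\psi\vee\mu_w=M$ for every $w\in J$. Apply Theorem 2 (ii) with any pair in $M\setminus\psi$. ∎

The next argument orders projections and asks which of them carry new information, as in the theory of compact representations [9, 17].

**Theorem 4.** *Suppose $k=k(A)<\infty$.*

*i) The prime quotients of $F_n$ have $O(|A|^n)$ different centralizers, each with at most $|A|$ classes.*

*ii) Each centralizer occurs $O(n^k)$ times in a maximal chain.*

*iii) For no finite SI algebra $T\in V$ does $\nu_T$ have a $(k+1)$-fork.*

*Proof.* Take one copy of each SI algebra $S\in HS(A)$, and choose a representative in each $\nu_S$-class. The *weight* of a homomorphism $h:F_n\to S$ is the number of constants whose image is not a representative. List all surjective homomorphisms onto these algebras as $h_1,h_2,\dots$, ordered first by $|S|$ and then by weight. Put $\alpha_0=1$ and $\alpha_j=\alpha_{j-1}\wedge\ker h_j$. The last $\alpha_j$ is $0$, since $F_n$ is a subdirect product of SI algebras in $HS(A)$.

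Let $h=h_j$ have image $S$. Any member of $HS(A)$ smaller than $S$ is a subdirect product of SI algebras that occur earlier. So $\alpha_{j-1}$ lies below the kernel of every homomorphism onto such an algebra. In particular, $\alpha_{j-1}\le(\ker h)^*$. Therefore either $\alpha_j=\alpha_{j-1}$, or this step is a prime quotient perspective to $[\ker h,(\ker h)^*]$, with centralizer $h^{-1}(\nu_S)$. The distinct $\alpha_j$ thus form a maximal chain, and (i) follows from (M1).

Suppose $h$ has weight greater than $k$, and let $(s,t)\in\alpha_{j-1}$. Choose $k+1$ constants whose images are not representatives. Replace any nonempty subset of these images by their representatives. The resulting homomorphism either has a smaller image or is surjective of smaller weight. In both cases it identifies $s$ and $t$. Since $\nu_S$ has no $(k+1)$-fork, we get $h(s)=h(t)$. Thus $\alpha_j=\alpha_{j-1}$.

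Now fix a centralizer $\nu$. If $h^{-1}(\nu_S)=\nu$, there are $O(1)$ choices for $S$ and for the induced bijection $F_n/\nu\to S/\nu_S$. These determine the $\nu_S$-class of the image of every constant. At most $\sum_{i\le k}\binom ni|A|^i$ such homomorphisms have weight at most $k$. This proves (ii).

If (iii) failed, Theorem 3 (ii) would give $m^{k+1}$ prime quotients with a common centralizer for $n=O(m)$. For large $m$ this contradicts (ii). ∎

**Theorem 5.** *If $k=k(A)<\infty$, then $\log N(n)=O(n^k)$. Every SI algebra of $V$ with $n$ generators has at most $2^{O(n^k)}$ elements.*

*Proof.* Fix one of the centralizers $\nu$ in Theorem 4 (i). Choose a set $X$ of at most $|A|$ constants and a map $\rho:C\to X$ with $\rho(c)\mathrel\nu c$. For $Y\subseteq C$, let $\sigma_Y$ be the endomorphism of $F_n$ that fixes the constants in $Y$ and sends every other constant $c$ to $\rho(c)$. Put

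$$\kappa=\bigwedge_{|Y|\le k}\ker\sigma_Y .$$

For $|Y|\le k$, the image of $\sigma_Y$ has at most $|F_{|A|+k}|$ elements. Hence $|F_n/\kappa|=2^{O(n^k)}$.

Let $\theta$ be an atom such that $\theta\prec\theta^*$ has centralizer $\nu$. We claim that $\kappa\le\theta$. Otherwise take $(s,t)\in\kappa\setminus\theta$. Since $\sigma_C$ is the identity, there is a minimal $Y$ with $(\sigma_Y(s),\sigma_Y(t))\notin\theta$, and necessarily $|Y|>k$. Regard $s$ and $t$ as polynomials of $T=F_n/\theta$ in the variables $Y$, with every other constant $c$ replaced by $\rho(c)/\theta$. With the pairs $(\rho(c)/\theta,\,c/\theta)$ for $c\in Y$, they form a $|Y|$-fork in $\nu/\theta=\nu_T$. This contradicts Theorem 4 (iii).

These atoms are therefore meet-irreducible congruences of $F_n/\kappa$, which gives the bound on sizes. Join-irreducible congruences are principal, so by (M2) there are at most $|F_n/\kappa|^2$ such atoms. Summing over the $O(|A|^n)$ choices of $\nu$ completes the proof. ∎

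## 3 The non-modular case and the dichotomy

Kearnes and Kiss turn a tail into one failure of modularity [11]. We use their lemma to turn a tail into exponentially many independent duples.

**Theorem 6.** *If $A$ is separated from semilattices and $V$ is not congruence modular, then $d(n)=2^{\Omega(n)}$.*

*Proof.* By (T1), some finite $D\in V$ has a prime quotient with a minimal set $U=e(D)$ whose tail is nonempty. After factoring, we may assume the quotient is $0\prec\tau$.

*A lattice between the body and the tail.* Let $\beta$ be a minimal congruence of $D$ relating an element of the body to an element of the tail, and let $\beta_*\prec\beta$. Join two such elements by a chain as in (T4), and apply $e$ to it. Some link of the new chain joins an element $b$ of the body to an element $t$ of the tail. By minimality of $\beta$, this link is not in $\beta_*$. By (T4), $b$ and $t$ lie in a common trace of $\beta_*\prec\beta$.

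Choose $b'\ne b$ in $U$ with $b'\mathrel\tau b$, and take $q$ from (T2). Since $q(b',b,b)\ne q(b,b,b)$, applying (T3) to $q(x,y,b)$ shows that $q(t,t,b)$ lies in the tail. If $\beta_*\prec\beta$ were abelian, then $q(b,b,t)=q(t,t,t)$ would imply

$$b=q(b,b,b)\mathrel{\beta_*}q(t,t,b),$$

contradicting the minimality of $\beta$. So the quotient is nonabelian. By (T4), some polynomial $\sqcap$ restricts to the meet on $\{b,t\}$ with $b<t$.

*The duples.* Let $I=\{0,1\}^r$, and let $*$ be one more coordinate. For nonempty $J\subseteq I$, let $B_J\le D^{J\cup\{*\}}$ be generated by the diagonal and the following elements:

- $y_{i,j}$, for $i\in[r]$ and $j\in\{0,1\}$, equal to $t$ at each $w\in J$ with $w_i=j$ and to $b$ at all other coordinates, including $*$;
- $z$, equal to $b$ on $J$ and to $b'$ at $*$.

There are $n=|D|+2r+1$ generators. Write $\bar b$ for the diagonal element with value $b$. For $v\in I$ put

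$$u_v=y_{1,v_1}\sqcap\dots\sqcap y_{r,v_r},\qquad z_v=q(u_v,\bar b,z),\qquad r_v=(u_v,\bar b).$$

If $v\notin J$, then $u_v=\bar b$. If $v\in J$, then $u_v$ is $t$ at $v$ and $b$ elsewhere. The element $z_v$ agrees with $u_v$ on $J$ and is $b'$ at $*$.

Let $\psi$ be generated by the pairs $(u_v,z_v)$ with $v\in J$. For $v\in J$, modulo $\psi\vee\mathrm{Cg}(r_v)$ we have

$$\bar b\equiv u_v\equiv q(u_v,\bar b,z)\equiv q(\bar b,\bar b,z)=z .$$

By Theorem 2 (ii), it remains to prove $(\bar b,z)\notin\psi$, which gives $d(n)\ge2^r-1$.

Suppose $(\bar b,z)\in\psi$. Join $\bar b$ to $z$ by a chain of polynomial images of generating pairs, and apply $e$ in each coordinate. We obtain $v\in J$ and a unary polynomial $P$ of $B_J$, with all coordinates of its values in $U$, such that $P(u_v)\ne P(z_v)$ and one of the two is $\bar b$. They agree on $J$. So both are $b$ at $v$, and they differ at $*$.

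Write $P(x)=f(x,\mathbf y,z)$, where $f$ is a polynomial of $D$ with values in $U$. Obtain $p(x,x')$ from $f$ by substituting $x'$ for every $y_{i,v_i}$, $b$ for the other $y_{i,j}$, and $b'$ for $z$. Coordinate $v$ shows that $p(t,t)\mathrel\tau b$, so $p(t,t)$ lies in the body. Coordinate $*$ shows that $p(b,b)\ne p(b',b)$. This contradicts (T3). ∎

**Theorem 7.** *Let $A$ be separated from semilattices.*

*i) If $V$ is congruence modular and $k=k(A)<\infty$, then $d(n)$ and $\log N(n)$ are both $\Theta(n^k)$.*

*ii) Otherwise $d(n)=2^{\Omega(n)}$.*

*iii) An algorithm decides which case holds, and computes $k$ in case (i), from the operation tables of $A$.*

*Proof.* (i) The upper bound is Theorem 5. The lower bound is Theorem 2 (i) when $k=1$. For $k\ge2$ it is Theorem 3 (i), with $r=k$ and $m$ proportional to $n$.

(ii) The non-modular case is Theorem 6. If $V$ is modular and $k(A)=\infty$, one of the finitely many SI algebras $S\in HS(A)$ has forks of every order in $\nu_S$. Use Theorem 3 (i) with $m=2$ and $r$ proportional to $n$.

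(iii) The procedure is given in **Methods**. ∎

## 4 Monoids

**Theorem 8.** *Let $A$ be a nontrivial finite monoid, with the identity as a nullary operation.*

*i) Suppose $A$ is a semilattice of groups. Let $G$ be the product of its maximal subgroups and $k=k(G)$, with $k=1$ if $G$ is trivial. If $k<\infty$, then $d(n)$ and $\log N(n)$ are $\Theta(n^k)$. If $k=\infty$, then $d(n)=2^{\Omega(n)}$.*

*ii) If $A$ is not a semilattice of groups, then $d(n)=2^{\Omega(n)}$.*

*Proof.* (i) Since $G\in V$, the lower bounds follow from Theorems 2 (i) and 7.

Let $x^\omega$ be a power that is idempotent throughout $A$. The identities $x^{\omega+1}=x$ and $x^\omega y=yx^\omega$ hold in $V$, so its members are semilattices of groups [18]. For each idempotent $e$ of a member, send $x$ to $xe$ if $x^\omega e=e$, and to an adjoined zero otherwise. These homomorphisms separate points. So an SI member is a group $H$ or a group $H$ with a zero adjoined, where $H$ is SI or trivial.

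An identity of $G$ becomes an identity of $A$ after multiplying both sides by the $\omega$-powers of all its variables. Hence $H\in HSP(G)$. An atom is thus determined by the constants sent to zero and by an atom, or the total congruence, for $G$ over the remaining constants. So $N_A(n)\le2^n(N_G(n)+1)$, and Theorem 5 applies.

(ii) If some element lies in no subgroup, the submonoid it generates maps onto $\{1,a,0\}$ with $a^2=0$. Otherwise $A$ is a semilattice of completely simple semigroups, not all groups [18]. It then contains $\{1,a,b\}$ with $xy=x$ on $\{a,b\}$, or the dual monoid. By symmetry it suffices to treat the first two monoids. Take constants $y_{i,j}$ for $i\in[r]$ and $j\in\{0,1\}$, with $r\ge2$. For $v\in I=\{0,1\}^r$ let $u_v=y_{1,v_1}\cdots y_{r,v_r}$.

The first monoid generates the variety defined by $xy=yx$ and $x^2=x^3$. In its free algebra, let $\psi$ have the following classes: the monomials dividing no $u_w$ with $w\in J$; the set $\{u_w:w\in J\}$; and singletons. This is a congruence, because multiplying any such $u_w$ by a constant lands in the first class. Theorem 2 (ii) applies with $r_v=(u_v,y_{1,0}^2)$.

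The second monoid generates the variety defined by $xyx=xy$. Let $X$ consist of two points $a,b$ and all subsets of the letter sets of the words $u_w$, $w\in J$. Give $y_{1,0}$ and $y_{1,1}$ color $a$, and the other letters color $b$. A letter $y$ acts on $X$ by sending a set $Y$ to $Y\cup\{y\}$ when this lies in $X$. It sends every other point to its own color.

Let $B_J$ be generated under composition by these maps and the constant maps with values $\emptyset,a,b$. The action of a nonempty word of letters depends only on its leftmost letter and its set of letters. It follows that $xyx=xy$ holds for such words. It also holds when $x$ or $y$ is a constant map or the identity. So $B_J\in V$.

Name constant maps by their values, and put $r_v=(u_v\emptyset,a)$. For $v\notin J$ the two sides are equal. For $v\in J$, left multiplication by $y_{2,v_2}$ fixes $u_v\emptyset$ and sends $a$ to $b$. Hence $(a,b)\in\mathrm{Cg}(r_v)$, and Theorem 2 (ii) applies with $\psi=0$.

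In both cases $d(2r+3)\ge2^r-1$. ∎

## 5 Semilattices with additional operations

We use two ideas of McKenzie [6]. A flat semilattice makes operations behave as partial operations, and an accepting computation switches on a polynomial that forces irreducibles to be small. Here the computation enforces a prescribed limit on how many bits a term can read.

### 5.1 Definitions

Call $g:\mathbb N\to\mathbb N$ **admissible** if it is nondecreasing, $g(0)=0$, $g(1)=1$, $g(i+j)\le g(i)+g(j)$, and $g(n)$ is computable from $n$ in unary in space $O(\log n)$.

The nonempty binary words $w$ with more than $g(|w|)$ ones form a logarithmic-space language. It is therefore accepted by a two-way finite automaton with several heads, which can be constructed from a logarithmic-space program for $g$ [19].

We use the following form of the automaton. It has a state set $Q$, containing $q_0$ and $q_{\rm acc}$, and $H$ heads. Heads 1 and 2 stay on the first and last positions. The other heads start on the first position and never attempt to leave the input. A transition either moves one head by one position or makes one of three tests: a head reads a given symbol, two heads coincide, or two heads differ.

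**Definition 4.** The algebra $A_g$ is the disjoint union of:

- an element $\top$;
- the *letters* $\Lambda=\{-,0,+\}\times\{0,1\}$, each with a sign and a mark;
- the *bits* true and false;
- the *accumulators* $(x,\beta)$, with $x$ a letter and $\beta$ a bit;
- the *configurations* $Q\times\Lambda^H$.

For letters, write $x\to x'$ if their signs are $(-,-)$, $(-,0)$, $(0,+)$ or $(+,+)$. The operations are as follows. Each has value $\top$ in all unspecified cases.

1. $x\odot x=x$. This is a semilattice operation.
2. $\mathrm{skip}((x,\beta),x')=(x',\beta)$ if $x\to x'$ and $x'$ has mark 0.
3. $\mathrm{read}((x,\beta),x',\beta')=(x',\beta\vee\beta')$ if $x\to x'$, $x'$ has mark 1 and $\beta'$ is a bit.
4. $\mathrm{init}(x,x')=(q_0;x,x',x,\dots,x)$ if the sign of $x$ is at most that of $x'$.
5. For each transition from $q$ to $q'$, an operation that changes the state of a configuration $(q;x_1,\dots,x_H)$ to $q'$.
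   - A move of head $i$ takes a letter $x'$ as second argument and replaces $x_i$ by it. It requires $x_i\to x'$ for a right move and $x'\to x_i$ for a left move.
   - The three tests require, respectively, that $x_i$ has the given mark, that $x_i=x_j$, and that $x_i,x_j$ do not both have sign 0.
6. $\mathrm{loop}(x)=(q_{\rm acc};x,\dots,x)$ if $x$ is a letter with nonzero sign.
7. $K(u,x,y,z)=\mathrm{maj}(x,y,z)$ if $u$ is a configuration with state $q_{\rm acc}$. Here $\mathrm{maj}$ is a fixed majority operation on $A_g$.

An element of a power of $A_g$ is **total** if no coordinate is $\top$. It is **accepting** if every coordinate is a configuration with state $q_{\rm acc}$.

Suppose a subalgebra $B$ of a power has no accepting element. Then $K$ has no total value in $B$, and every other operation has a non-total value whenever some argument is non-total. Hence identifying all non-total elements defines a congruence $\rho_B$.

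### 5.2 Theorems

**Theorem 9.** *For $A_g$, and for $\ell,m\ge1$ and $r=g(\ell)$, we have $d(\ell+rm+2)\ge m^r-1$.*

*Proof.* Put $e_i=g(i)-g(i-1)\in\{0,1\}$. The word $e_1\cdots e_\ell$ has $r$ ones. By subadditivity, the automaton accepts none of its factors.

Let $I=[m]^r$. For nonempty $J\subseteq I$, define the following tuples on the coordinates $(p,w)\in[\ell]\times J$:

- the letters $x_i=(\mathrm{sign}(i-p),e_i)$, for $i\in[\ell]$;
- the bits $y_{j,c}$, true exactly when $w_j\ne c$, for $j\in[r]$ and $c\in[m]$;
- the accumulators $u=((-,0),\text{false})$ and $z=(x_\ell,\text{true})$.

Let $B_J$ be the subalgebra they generate.

The relation $x_i\to x_j$ holds at every coordinate exactly when $j=i+1$. Similarly, $\mathrm{init}(x_i,x_j)$ is total exactly when $i\le j$. The tests hold at every coordinate exactly when they are true of the corresponding positions, and no $\mathrm{loop}(x_i)$ is total.

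Consider the set consisting of the generators, all non-total tuples, all accumulator-valued tuples, and the configurations reached on factors of the word, with a head at position $i$ represented by $x_i$. It has no accepting element, and by the preceding remarks it is closed under the operations. So $B_J$ has no accepting element.

For $v\in I$, start from $u$ and process $x_1,\dots,x_\ell$ in order. Use skip at each zero of the word, and use read with the bit $y_{j,v_j}$ at its $j$-th one. The resulting term $T_v$ has letter $x_\ell$, and its bit is true exactly when $w\ne v$.

Put $r_v=(T_v,z)$. For $v\notin J$ its sides are equal. For $v\in J$, the congruence $\mathrm{Cg}(r_v)$ relates the total element $z$ to the non-total element $T_v\odot z$. Apply Theorem 2 (ii) with $\psi=\rho_{B_J}$ and a pair consisting of $z$ and any non-total element. ∎

**Theorem 10.** *For $A_g$ we have $\log N(n)\le(2n/g(n))^{O(g(n))}$.*

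*Proof.* Put $L=2n/g(n)\ge2$. By concavity of $x\log(2n/x)$ on $[1,n]$, we have $L^{g(n)}\ge2n$. So factors polynomial in $n$ can be absorbed in the bound.

*Pinning terms.* We first attach to each atom $\theta$ an analogue of the pinning term of [1]. Take $(s,t)\in\theta^*\setminus\theta$. After interchanging $s$ and $t$ if necessary, $(s,s\odot t)\notin\theta$. Let $f$ be the greatest element of the $\theta$-class of $s$, and put $f'=f\odot t$. Then $(f,f')\in\theta^*\setminus\theta$ and $f'>f$.

The lower segment $\{h:h\le f\}$ is a union of $\theta$-classes. Indeed, if $h\le f$ and $h\mathrel\theta h'$, then $h'\odot f\mathrel\theta f$, so $h'\le f$. Suppose the segment is also a union of $\gamma$-classes. Then $\gamma\vee\theta$ omits $(f,f')$, and so $\gamma\le\theta$.

Let $J$ be the set of assignments $C\to A_g$ at which $f$ is not $\top$. It is nonempty, since $f'>f$. Let $B$ be the projection of $F_n$ onto $J$. We have $h\le f$ exactly when $h$ and $f$ agree on $J$. So $\theta$ contains the kernel of the projection, and we regard it as a congruence of $B$.

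*Case 1: $B$ has an accepting element.* Then $K$ gives $B$ a majority polynomial, so its congruence lattice is distributive. The meet-irreducible congruence $\theta$ therefore contains the kernel of a single coordinate. There are $O(|A_g|^n)$ atoms of this kind.

*Case 2: $B$ has no accepting element.* The image of $f$ is total, so it forms a $\rho_B$-class by itself. Hence $\rho_B\le\theta$, and $|F_n/\theta|$ exceeds the number of total elements of $B$ by at most one. We count these elements.

The operation $K$ never gives a total value, and $\odot$ does so only on equal arguments. So every total element is built from generators by operations 2–6, with all intermediate values total. In particular, letter-valued and bit-valued elements are generators.

A total configuration that is not a generator has the same state at all coordinates. Each of its $H$ letter components is a generator or a component of a generator. There are at most $|Q|((H+1)n)^H$ such elements.

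A total accumulator that is not a generator is built from a generator by skip and read. This uses letter-valued generators $x_1,\dots,x_\ell$, with $x_i\to x_{i+1}$ at every coordinate and with marks $e_i$ independent of the coordinate. At each coordinate the signs are nondecreasing, and they increase strictly after a 0.

If $x_i=x_j$ with $i<j$, the sign of $x_i$ is nowhere 0, so $\mathrm{loop}(x_i)$ is accepting. Hence the $x_i$ are distinct and $\ell\le n$.

Suppose $e_1\cdots e_\ell$ had more than $g(\ell)$ ones. We could then reproduce the accepting run of the automaton from $\mathrm{init}(x_1,x_\ell)$, representing a head at position $i$ by $x_i$. Every step is defined at every coordinate, because no two of the $x_i$ have sign 0 at the same coordinate. This would give an accepting element.

So at most $g(n)$ bits are read. The accumulator is determined by the initial generator, the letter $x_\ell$ and the set of bits read. This leaves at most

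$$n^2\sum_{j\le g(n)}\binom nj\le n^2\left(\frac{en}{g(n)}\right)^{g(n)}$$

possibilities.

Thus $|F_n/\theta|\le M$ for some $M=L^{O(g(n))}$. An atom is determined by the operation tables of its quotient and the images of the $n$ constants. All operations have arity at most 4, so Case 2 contributes at most $M^{O(M^4+n)}$ atoms. Taking logarithms proves the theorem. ∎

**Theorem 11.** *For every admissible $g$, both $d(n)$ and $\log N(n)$ for $A_g$ are $(2n/g(n))^{\Theta(g(n))}$.*

*Proof.* The upper bound is Theorem 10. For large $n$, take $\ell=\lfloor n/5\rfloor$, $r=g(\ell)$ and $m=\lfloor3\ell/r\rfloor$. Then $\ell+rm+2\le n$, and subadditivity gives $r\ge g(n)/6$. Moreover,

$$m\ge\max\left(2,\frac{n}{3g(n)}\right)\ge\left(\frac{2n}{g(n)}\right)^{1/4}.$$

Theorem 9 gives $d(n)+1\ge(2n/g(n))^{g(n)/24}$. ∎

**Theorem 12.** *Let $\Sigma$ be a finite set of identities that includes the idempotence of all its operation symbols. Consider the nontrivial finite algebras, with finitely many operations, that have terms satisfying $\Sigma$.*

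*i) If the two-element semilattice is not among them, then each of them has $d(n)=\Theta(n^k)$ for an integer $k$ or $d(n)=2^{\Omega(n)}$. It is decidable which.*

*ii) If the two-element semilattice is among them, every rate in Theorem 11 occurs. No algorithm distinguishes those with polynomially bounded $\log N(n)$ from those with $d(n)=2^{\Omega(n)}$.*

*Proof.* (i) is Theorem 7.

(ii) Every $A_g$ has the semilattice operation $\odot$, so it has terms satisfying $\Sigma$. Given a two-counter machine started on zero counters, let $T\in\{1,2,\dots,\infty\}$ be its running time, and put $g(n)=\min(n,T)$. This function is admissible, because $n$ steps can be simulated in space $O(\log n)$. The algebra $A_g$ is computable from the machine.

If the machine halts, $g$ is bounded and $\log N(n)$ is polynomially bounded. If it does not halt, $g(n)=n$ and $d(n)=2^{\Theta(n)}$. Halting for two-counter machines is undecidable [20]. ∎
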